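\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Sharing a Job Buffer Among Resettable Markov Machines:\\ Sharp Guarantees for Joint Sampling and Job Submission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compute unit whose availability changes at random is commonly modeled as a Markov machine (MM). The revenue-maximizing time to submit a waiting job is known for one two-state MM sampled at a fixed Poisson rate. We let any number of heterogeneous MMs share one Poisson job stream, one buffer and one query budget, and we optimize the queries together with the submissions. Each MM is a finite Markov chain that returns to a fixed state when it receives a job. We assume that it can also be reset without a job, or else that it is monotone. We show that a \emph{unit} buffer earns at least \emph{half} of the optimal revenue of an \emph{unlimited} buffer. Up to an additive $\epsilon$, such a policy comes from one linear program whose size is polynomial in the instance size, its numerical range and $1/\epsilon$. For resettable MMs the constant is exact in two senses: no fixed buffer size improves it in the worst case, and approximating the optimal unit-buffer revenue within any better factor is NP-hard. For two-state MMs, explicit age thresholds and a buffer of size $K$ earn the sharp fraction $K/(K+1)$. This holds for Poisson sampling at any rates, and for freely timed queries when each service rate is at most $2.8$ times the internal arrival rate.
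\end{abstract}

\section{Introduction}
A resource allocator (RA) that sends jobs to shared compute units sees them only through occasional queries. It has to decide which unit to query and when, how long to hold a job, and where to send it. Liyanaarachchi and Ulukus \cite{source} argued that these decisions should be judged by revenue instead of freshness. They found the optimal submission times for one two-state Markov machine (MM) with a unit buffer and Poisson sampling. They left open the allocation of sampling rates among several MMs, and the joint optimization of sampling and submission. Their earlier work \cite{multi} also asks about a job stream that is shared by all the MMs.

We treat these questions together. The difficulty is the shared buffer. A job held for one MM blocks the arrivals for all of them, and a job given to one MM may be missing when another becomes free. An optimal policy may therefore depend on the estimates and ages of all the MMs at once.

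We determine exactly how well the unit-buffer problem can be approximated when the MMs are arbitrary finite chains that are reset by a submission and can also be reset without one. We plan for each MM as if the buffer were unlimited, and coordinate the plans by one rule: \emph{an MM that takes a job pauses until that job has been replaced}. The resulting system has a product form. With a unit buffer it earns half of the unlimited-buffer optimum, up to an arbitrarily small additive error. In the other direction, we prove that any factor above $1/2$ is NP-hard to obtain for this class, even against the unit-buffer optimum itself.

For the two-state MMs of \cite{source}, we also find the exact worst-case value of each further buffer place. Under Poisson sampling, $K$ places earn at least $K/(K+1)$ of the unlimited-buffer optimum, and this fraction is sharp. Each MM follows an age threshold determined by one common job price. The same fraction holds for freely timed queries, provided that no MM has a very light internal load.

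\section{Related Work}
Rate allocation for query-based tracking of Markov sources is studied in \cite{akar}. Job assignment to MMs has been studied under age metrics \cite{track,aojc,aoj} and under false acceptance and rejection ratios \cite{multi}; see the survey \cite{survey}. The closest work is \cite{source}, whose model is the one-machine, two-state, unit-buffer, Poisson-sampled case of ours.

Our linear program is a relaxation of Whittle's type \cite{whittle}. Guha, Munagala and Shi \cite{gms} used such relaxations to get $(2+\epsilon)$-approximations for two-state feedback bandits and related monotone bandits. These models have no job arrivals or buffer. For exogenous Poisson requests, a factor $1/2$ is known for reusable resources \cite{levi} and for stationary prophet inequalities \cite{kessel}. The latter paper also shows that an inventory of size $K$ can limit the revenue to a fraction $K/(K+1)$, and our first example is of this kind. Our requests come from controlled machines and can be arbitrarily bursty.

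With a single queue and Poisson requests, the online optimum has an approximation scheme \cite{amani}. General restless bandits are PSPACE-hard \cite{pt}, and several matching problems are hard to approximate within some constant factor \cite{ppsw,yan}. Our hardness result uses a single buffer place and matches the algorithmic factor.

We rely on three classical ideas. Our product form is an instance of the insensitivity of finite-source (Engset) systems \cite{cohen,kelly}, and the pausing rule is designed to create such a system. Lemma~\ref{lem:freeze} applies to a superposition of streams the comparison between arrival and time averages that is known for a single stream \cite{konig,miyazawa}. The hardness proof uses partition systems as in \cite{feige}, and a tupling step similar to fortification \cite{moshkovitz}.

\section{System Model}
There are $N$ independent MMs. MM $i$ is a finite continuous-time Markov chain (CTMC) $X_i(t)$ with generator $Q_i$. It has a \emph{reset state} $b_i$, in which it starts, and a revenue function $r_i(\cdot)$, whose negative values are penalties. Jobs arrive at the RA as a Poisson process of rate $\lambda$. The buffer holds $K\geq1$ jobs, and an arrival that finds it full is lost. At any time, the RA may discard a job or take one of the following instantaneous actions.
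\begin{enumerate}
\item \emph{Query} MM $i$. This reveals $X_i(t)$.
\item \emph{Submit} a buffered job to MM $i$. This reveals $X_i(t)$, earns $r_i(X_i(t))$, and moves the MM to $b_i$.
\item \emph{Restart} MM $i$. This moves it to $b_i$, uses no job and earns nothing.
\end{enumerate}
Policies may be randomized and history dependent, with a finite expected number of actions in every bounded interval. The goal is to maximize
\begin{align}
R=\liminf_{t\to\infty}\frac{\e[\text{revenue in }[0,t]]}{t}
\quad\text{subject to}\quad
\limsup_{t\to\infty}\frac{\e[\text{queries in }[0,t]]}{t}\leq\mu,
\end{align}
where $\mu>0$ is the query budget. The revenue per job used in \cite{source} is $R/\lambda$. Let $R_K$ be the supremum of $R$, and let $R_\infty$ be the supremum with an unlimited buffer. Then $R_1\leq R_K\leq R_\infty$. For computational statements the data are rational. The \emph{numerical range} $W$ is the largest of $\lambda$, $\mu$, $1/\lambda$, $1/\mu$, the exit rates of the chains, and the absolute revenues.

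A \emph{two-state} MM goes from free to busy at rate $\alpha_i>0$ and back at rate $\beta_i>0$. Its reset state is busy. A submission earns $r_i>0$ if it is free and costs $c_i>0$ if it is busy.

The model of \cite{source} has no restarts, but for such machines they add nothing. Call an MM \emph{monotone} if its states are totally ordered with $b_i$ lowest, $r_i(\cdot)$ is nondecreasing, and the chain is stochastically monotone. The last condition holds for every birth--death chain. In particular, two-state MMs are monotone.

\begin{lemma}\label{lem:restart}
For every policy, there is a policy that never restarts a monotone MM, has the same query rate, and earns at least as much.
\end{lemma}

Lemma~\ref{lem:restart} is proved in Appendix~\ref{app:restart}.

\section{Main Results}
We first relax the problem by asking only that jobs be used at an average rate of at most $\lambda$. Give each MM a controller that acts at the ticks of a private Poisson clock of rate $1/\delta$. Seen at the ticks, MM $i$ has the transition matrix $U_i=(I-\delta Q_i)^{-1}$.

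The controller works in cycles of at most $L$ ticks. Its state $(y,a,n)$ consists of its estimate $y$ (the last known state), the age $a$ of that estimate in ticks, and the number $n$ of ticks in the cycle. A cycle begins at $(b_i,0,0)$, and the controller has four actions:
\begin{itemize}
\item \emph{wait} for a tick (if $n<L$), which leads to $(y,a+1,n+1)$;
\item \emph{query} (if $a\geq1$), which leads to $(y',0,n)$ with probability $U_i^a(y,y')$;
\item \emph{request} a job (if $n\geq1$), which ends the cycle with expected revenue $(U_i^ar_i)(y)$;
\item \emph{restart} (if $n\geq1$), which ends the cycle with no revenue.
\end{itemize}

Let $f_i\geq0$ give the number of times per unit time that each state--action pair is used. We require flow conservation at every state other than $(b_i,0,0)$, and a total waiting flow of $1/\delta$. The request rate $x_i$, query rate $m_i$ and revenue rate $v_i$ are linear in $f_i$. This gives the linear program
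\begin{align}\label{eq:lp}
V^*=\max\Big\{\sum_iv_i \;:\; \sum_ix_i\leq\lambda,\ \ \sum_im_i\leq\mu\Big\}.
\end{align}

\begin{lemma}\label{lem:lp}
For every $\epsilon>0$, there are $L$ and $1/\delta$, polynomial in $N$, $W$ and $1/\epsilon$, such that $V^*\geq R_\infty-\epsilon$.
\end{lemma}

Lemma~\ref{lem:lp} is proved in Appendix~\ref{app:lp}.

Fix an optimal solution. It has $v_i\geq0$ for all $i$, since an MM can be left unused. Let controller $i$ choose its actions with probabilities proportional to $f_i$. If all its requests were granted, then by the renewal--reward theorem it would have the rates $(v_i,x_i,m_i)$. However, its requests may come in long bursts, most of which would find the buffer empty. The following policy removes this problem.

\emph{The pausing policy.} Wait until the buffer is full, then restart all MMs and start their controllers. Keep a list $\sigma$ of paused MMs, initially empty.
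\begin{enumerate}
\item If controller $i$ makes a request and the buffer is nonempty, submit a job to MM $i$, pause its controller, and append $i$ to $\sigma$.
\item If controller $i$ makes a request and the buffer is empty, restart MM $i$ and begin a new cycle.
\item When a job enters the buffer, remove the first MM from $\sigma$, restart it, and begin a new cycle for it.
\end{enumerate}
The length of $\sigma$ always equals the number of empty buffer places.

Let $\rho_i=x_i/\lambda$. For $J\subseteq[N]$, let $Z_k(J)$ be the sum of $\prod_{i\in\sigma}\rho_i$ over all ordered lists $\sigma$ of at most $k$ distinct elements of $J$. The empty list contributes $1$.

\begin{theorem}\label{thm:product}
The pausing policy meets the query budget, and its revenue is
\begin{align}\label{eq:product}
R=\sum_{i=1}^N v_i\,\frac{Z_{K-1}([N]\setminus\{i\})}{Z_K([N])}.
\end{align}
In particular, $R\geq\big(\frac{K}{K+1}-\frac{K^3}{6}\max_i\rho_i\big)V^*$.
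\end{theorem}

Theorem~\ref{thm:product} is proved in Appendix~\ref{app:product}. For $K=1$, formula \eqref{eq:product} becomes $V^*/(1+\sum_i\rho_i)$, and $\sum_i\rho_i\leq1$. Together with Lemma~\ref{lem:lp}, this proves our general guarantee.

\begin{theorem}\label{thm:half}
For any number of finite resettable MMs and any query budget,
\begin{align}
R_1\geq\tfrac12R_\infty .
\end{align}
A unit-buffer policy that earns at least $(R_\infty-\epsilon)/2$ can be computed, along with its exact revenue, in time polynomial in the input size, $W$ and $1/\epsilon$.
\end{theorem}

The benchmark $R_\infty$ is generous, so one might hope to come much closer to $R_1$. The next theorem rules this out.

\begin{theorem}\label{thm:hard}
For every $\epsilon>0$, it is NP-hard to distinguish instances with $R_1\geq2-\epsilon$ from instances with $R_1\leq1+\epsilon$. This holds for resettable MMs with nonnegative revenues and with $W$ polynomial in the input size.
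\end{theorem}

Theorem~\ref{thm:hard} is proved in Appendix~\ref{app:hard}. Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm can always output a number between $(\frac12+\epsilon)R_1$ and $R_1$.

\begin{remark}
The hard MMs have many states and are not monotone. They remain hard when the RA sees all states at no cost, so the hardness comes from sharing the buffer.
\end{remark}

Next, we turn to two-state MMs. Let $\gamma_i=\alpha_i+\beta_i$. If MM $i$ was last seen busy $u$ time units ago, it is free with probability
\begin{align}
p_i(u)=\frac{\beta_i}{\gamma_i}\big(1-e^{-\gamma_iu}\big).
\end{align}
An \emph{age rule} keeps an age $u$, which returns to zero at every sample and every submission. Using only $u$ and coin flips, it decides when to query, when to request a job without a fresh sample (a \emph{blind} request), and whether to request a job upon a free sample. Its \emph{nominal} behavior, and its rates $(v_i,x_i,m_i)$, are computed as if the MM were free with probability $p_i(u)$ at age $u$.

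\emph{The freezing policy.} Run one age rule for each MM and grant every request. While the buffer is empty, stop all the ages and ignore any samples. Given the observations that were not ignored, MM $i$ is then free with a known probability $\tilde p\geq p_i(u)$. Treat a free sample as busy with probability $1-p_i(u)/\tilde p$, so that each rule behaves nominally. Each rule begins after a random initial delay, specified in Appendix~\ref{app:freeze}. No restarts are used.

Recall that a random time $T$ with finite mean is \emph{new better than used in expectation} (NBUE) if $\e[T-t\mid T>t]\leq\e[T]$ for all $t$.

\begin{lemma}\label{lem:freeze}
Suppose that $\sum_ix_i\leq\lambda$, $\sum_iv_i\geq0$, and that each rule with $x_i>0$ has an NBUE nominal time between requests. Then the freezing policy earns at least $\frac{K}{K+1}\sum_iv_i$, and its query rate is at most $\sum_im_i$.
\end{lemma}

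Lemma~\ref{lem:freeze} is proved in Appendix~\ref{app:freeze}. It remains to find NBUE age rules that are optimal for an unlimited buffer.

Under \emph{Poisson sampling}, MM $i$ is sampled at a fixed rate $\mu_i\geq0$ and no other queries are allowed. We then write $R_K(\bm\mu)$ for the optimal revenue. The \emph{threshold rule} $\Gamma\in(0,\infty]$ requests a job upon a free sample, or when the age reaches $\Gamma$. With $Y\sim\mathrm{Exp}(\mu_i)$, its rates are
\begin{align}
x_i(\Gamma)&=\frac{\e[p_i(Y)\one\{Y<\Gamma\}]+\pr(Y\geq\Gamma)}{\e[\min(Y,\Gamma)]},\\
v_i(\Gamma)&=\frac{r_i\e[p_i(Y)\one\{Y<\Gamma\}]+\pr(Y\geq\Gamma)\big((r_i+c_i)p_i(\Gamma)-c_i\big)}{\e[\min(Y,\Gamma)]}.
\end{align}
If $\mu_i=0$, then $Y=\infty$ and $x_i(\infty)=v_i(\infty)=0$. For a job price $\theta$ and a query price $q$, define
\begin{align}
G_i(\theta)&=\max_{\Gamma}\big(v_i(\Gamma)-\theta x_i(\Gamma)\big)^+,\\
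G_i(\theta,q)&=\sup_{T>0}\frac1T\max\big\{0,\ (r_i-\theta)p_i(T)-q,\ (r_i+c_i)p_i(T)-c_i-\theta\big\}.
\end{align}

\begin{theorem}\label{thm:two}
Consider any number of two-state MMs and any $K\geq1$.

(a) Under Poisson sampling,
\begin{align}\label{eq:dual}
R_\infty(\bm\mu)=\min_{\theta\geq0}\Big\{\lambda\theta+\sum_iG_i(\theta)\Big\}.
\end{align}
For a minimizing $\theta$, the freezing policy with the following rules earns at least $\frac{K}{K+1}R_\infty(\bm\mu)$. An MM with $r_i<\theta$ is unused. An MM with $r_i=\theta$ requests a job at a suitable fraction of its free samples. An MM with $r_i>\theta$ uses the threshold $\Gamma_i$ that solves
\begin{align}\label{eq:threshold}
\mu_i(c_i+\theta)\big(1-p_i(\Gamma_i)\big)+(r_i+c_i)p_i'(\Gamma_i)=G_i(\theta),
\end{align}
or $\Gamma_i=\infty$ if there is no solution.

(b) With freely timed queries, suppose that $\beta_i\leq2.8\,\alpha_i$ for all $i$. Then
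\begin{align}\label{eq:dual2}
R_\infty=\min_{\theta,q\geq0}\Big\{\lambda\theta+\mu q+\sum_iG_i(\theta,q)\Big\},
\end{align}
and for every $\epsilon>0$, a freezing policy earns at least $\frac{K}{K+1}(R_\infty-\epsilon)$ within the query budget.
\end{theorem}

\begin{corollary}\label{cor:rates}
For two-state MMs under Poisson sampling, let $\bm\mu$ maximize \eqref{eq:dual} subject to $\sum_i\mu_i\leq\mu$. Then the policy of Theorem~\ref{thm:two}(a) earns at least $K/(K+1)$ of the best revenue over all rate allocations, submission policies and buffer sizes. If $\beta_ir_i\leq\alpha_ic_i$ for all $i$, a maximizer is $\mu_i=\gamma_ix_i/(\beta_i-x_i)$, where $\bm x$ solves the convex program
\begin{align}\label{eq:convex}
\max\Big\{\sum_ir_ix_i\;:\;0\leq x_i<\beta_i,\ \ \sum_ix_i\leq\lambda,\ \ \sum_i\frac{\gamma_ix_i}{\beta_i-x_i}\leq\mu\Big\}.
\end{align}
\end{corollary}

Theorem~\ref{thm:two} and Corollary~\ref{cor:rates} are proved in Appendix~\ref{app:two}.

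\section{Extremal Examples}
The first example shows that the fraction $K/(K+1)$ is sharp in both parts of Theorem~\ref{thm:two}. Take one two-state MM with $\lambda=\beta=r=1$, a large $\alpha$, and a sampling rate or budget of $\alpha^2$. Taking $\Gamma=\infty$ in \eqref{eq:dual} shows that an unlimited buffer earns at least $\alpha^2/(\alpha^2+\alpha+1)$, which tends to $1$.

Now consider any policy with a buffer of size $K$, and let $B(t)$ be the buffer content. A successful submission made with $j$ jobs in the buffer earns $\frac{K+1-j}{K+1}+\frac{j}{K+1}$. Charge the first term to the last arrival that raised the content to $j$. These charges accrue at an expected rate of at most $\e[K-B(t)]/(K+1)$. In the second term, $j$ is at most the content at the start of the current free period plus the arrivals during that period. Free periods start with intensity at most $1$, and they cover at most a fraction $1/\alpha$ of the time. Adding the two terms cancels $\e[B(t)]$, so $R\leq\frac{K}{K+1}+\frac1\alpha$. In this example, a policy that never holds a job earns at most $1/\alpha$.

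The second example shows that, with three states, no fixed buffer size improves on $1/2$. Take $\lambda=\mu=1$ and a large $T$. One monotone MM moves from its reset state $1$ to state $2$ at rate $1/\sqrt T$, and from state $2$ to the absorbing state $3$ at rate $1/T$. The revenues are $1,1,T$. With an unlimited buffer, query at integer times, and submit all stored jobs whenever the answer is $3$. Every job earns at least $1$, and one job per cycle earns $T$. The mean cycle length is $T+\sqrt T+O(1)$, so $R_\infty\geq2-o(1)$ as $T\to\infty$.

With a buffer of size $K$, let $t_2$ be the expected time spent in state $2$ during $[0,t]$. State $3$ is entered $t_2/T$ times on average, so it yields at most $t_2$. Any submission ends a stay in state $2$. Hence at most $K$ of the jobs that arrive during one stay are ever submitted, and there are at most $t/\sqrt T$ stays on average. The remaining revenue is thus at most $t-t_2+Kt/\sqrt T$, and $R_K\leq1+K/\sqrt T$.

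\section{Conclusion}
We studied joint sampling and job submission for MMs that share a buffer. For finite resettable MMs, one buffer place recovers half of the unlimited-buffer revenue, and $1/2$ is the exact threshold for efficient approximation of the unit-buffer optimum when the numerical range is polynomial. For two-state MMs under Poisson sampling, $K$ places recover the sharp fraction $K/(K+1)$. We have not determined the computational threshold for $K\geq2$, or whether the two-state problem has an approximation scheme. We also do not know whether Theorem~\ref{thm:two}(b) needs its load condition when $K\geq2$.

\appendices
\section{Proof of Lemma \ref{lem:restart}}\label{app:restart}
For a stochastically monotone generator $Q$ and a large $\Lambda$, the matrix $I+Q/\Lambda$ is stochastic and monotone \cite{keilson}. Hence the MM $X$ can be driven by i.i.d.\ nondecreasing random maps applied at Poisson times. Apply the same maps to a shadow chain $X'$. Let a submission reset both chains, and let a restart reset only $X'$. Then $X'\leq X$ at all times, and $X'$ behaves like an MM with restarts. If the given policy is run on $X'$, each submission earns $r(X)\geq r(X')$.

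The RA does not see $X'$. Whenever $X$ is revealed, it draws a value of $X'$ from its conditional law given the revealed values, the earlier draws and the actions. Since $X$ is Markov in the joint filtration, the sequence of revealed values, draws and actions has the same law as if $X'$ were observed. The revenue and the number of queries are functions of this sequence.

\section{Proof of Lemma \ref{lem:lp}}\label{app:lp}
Fix a feasible unlimited-buffer policy with revenue $R\geq0$, and a large horizon $t$. Divide the time line of each MM into cycles at its submissions and restarts, and end the last cycle by a restart at time $t$. We may drive each cycle by its own independent copy of the chain, started at $b_i$. Conditioned on all other randomness, the policy applies a deterministic rule for querying and stopping this copy.

Delete the cycles that contain neither a query nor a submission. This is decided before anything about the copy is seen. On average, at most $(\lambda+\mu+o(1))t\leq3Wt$ cycles remain. We modify each remaining rule in three steps, with integers $H$ and $1/\delta$ and with $L=H/\delta$.

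First, end the cycle by a restart if it would last beyond time $H$ or make more than $H$ queries. On average at most $(N+\mu+o(1))t/H$ cycles are cut, and each cut loses at most $W$. The rule now takes at most $H+1$ actions.

Second, move the actions to the grid $\delta,2\delta,\dots$. At each grid point, simulate the rule over the cell just completed. Answer all its queries in that cell by a single real query, and end the cycle if the rule does. Except with probability $(H+1)W\delta$, the chain makes no jump within time $\delta$ after any original action. In that case the new rule gets the same answers and the same revenue, makes no more queries, and ends at most $\delta$ later.

Third, replace the grid transition matrix $e^{\delta Q_i}$ by $U_i$. The rows of both matrices are within $O(W^2\delta^2)$ of those of $I+\delta Q_i$ in $\ell_1$. Over $L$ steps, the two chains can be coupled to agree except with probability $O(HW^2\delta)$.

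The revenue, requests, queries and length of a cycle are each at most $WH$ in absolute value. Hence the last two steps worsen each of their expectations by $O(H^2W^3\delta)$ per cycle.

Let $f_i$ be the expected state--action counts of the modified cycles, divided by $t$. Given the observations of a rule in state $(y,a,n)$, the MM has the law $U_i^a(y,\cdot)$. So $f_i$ conserves flow and has the linear revenue used in \eqref{eq:lp}. For some $\eta=O(H^2W^4\delta)$ and all large $t$,
\begin{align}
\sum_ix_i\leq\lambda+\eta,\qquad \sum_im_i\leq\mu+\eta,\qquad \sum_iv_i\geq R-\frac{W(N+W)}{H}-\eta,
\end{align}
and each waiting flow is at most $(1+\eta)/\delta$. Divide all flows by $1+W\eta$, and fill the unused time with one-tick cycles that end in a restart. The result is feasible. Since $R\leq W^2$, the division costs at most $W^3\eta$ in the bound. Taking $H=\lceil2W(N+W)/\epsilon\rceil$, and then $\delta$ a small multiple of $\epsilon/(H^2W^7)$, completes the proof.

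\section{Proof of Theorem \ref{thm:product}}\label{app:product}
If it is never paused, the pair formed by MM $i$ and its controller is a finite CTMC. Let $o_i$ be its state at the start of a cycle. Every cycle ends, so the chain is irreducible on the states reachable from $o_i$. Let $\pi_i$ be its stationary law. Let $a_i(s,s')$ be the rates of its transitions other than requests, and let $g_i(s)$ be its request rate in state $s$; loops are allowed. All requests lead to $o_i$, so
\begin{align}\label{eq:local}
\pi_i(s)\Big(g_i(s)+\sum_{s'}a_i(s,s')\Big)=\sum_{s'}\pi_i(s')a_i(s',s)+x_i\one\{s=o_i\}.
\end{align}

Under the pausing policy, the state of the system is $\sigma$ together with $(s_i)_{i\notin\sigma}$. We check global balance for the weights
\begin{align}
w=\prod_{i\in\sigma}\rho_i\prod_{i\notin\sigma}\pi_i(s_i).
\end{align}
Fix a state and some $i\notin\sigma$, and multiply \eqref{eq:local} by $w/\pi_i(s_i)$. The left side is the outflow caused by $i$. The first term on the right is the inflow from transitions of $i$ other than requests. If $|\sigma|=K$, the last term is the inflow from refused requests of $i$. If $|\sigma|<K$, it is the inflow from a job arrival that releases $i$ from the list $(i,\sigma)$, because $\lambda\rho_i=x_i$.

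Two flows remain when $\sigma$ is nonempty, with last entry $j$. The outflow due to job arrivals is $\lambda w$, and the inflow due to granted requests of $j$ is $x_jw/\rho_j=\lambda w$. Hence global balance holds. The initial state can be reached from every state, so the normalized $w$ is the unique stationary law.

Given any $\sigma$ that does not contain $i$, the state $s_i$ has the law $\pi_i$. Thus MM $i$ is queried at rate $m_i\pr(i\notin\sigma)\leq m_i$, and it earns revenue at rate $v_i\pr(i\notin\sigma,\,|\sigma|<K)$. This is \eqref{eq:product}.

Finally, let $\rho=\sum_i\rho_i\leq1$ and $\bar\rho=\max_i\rho_i$. All sequences of length $k$ have total weight $\rho^k$. Those that contain $i$ or a repetition have weight at most $\binom{k+1}{2}\bar\rho$. Therefore the ratio in \eqref{eq:product} is at least
\begin{align}
\frac{\sum_{k=0}^{K-1}\rho^k-\binom{K+1}{3}\bar\rho}{\sum_{k=0}^K\rho^k}\geq\frac{K}{K+1}-\frac{K^3}{6}\bar\rho .
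\end{align}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
The instance has two sources of revenue, each worth about $1$. One MM pays a small amount for every job, and exploiting it requires an empty buffer. The other MMs offer rare and brief opportunities, and exploiting them requires a waiting job. The RA can collect both only if it confines the opportunities of all the MMs to a small common set of times. The notation below is local to this appendix.

We use the hardness of label cover, which follows from the PCP theorem and parallel repetition \cite{raz,feige}. For every $\gamma>0$, there are finite label sets $A$ and $B$ for which the following problem is NP-hard. The input is a biregular bipartite graph $(U,V,E)$ with maps $\pi_{uv}:A\to B$. A labeling satisfies the edge $uv$ if $\pi_{uv}(a_u)=b_v$. One must distinguish the \emph{yes} case, where some labeling satisfies all edges, from the \emph{no} case, where every labeling satisfies at most a fraction $\gamma$.

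Fix an integer $k\geq\max(2,3/\epsilon)$, and set $\gamma=k^{-3}$, $d=k^2$ and $C=k|V|$. By taking disjoint copies of the graph, we may assume that $|V|$ is large. All $o(1)$ terms refer to $|V|\to\infty$.

\subsection{Patterns}
Give $\Omega=V\times[k]^B$ the uniform measure, and write $\|\cdot\|$ for $L^2$ norms under uniform measures. For $u\in U$ and $a\in A$, let
\begin{align}
\psi_u(v)=\frac{|V|}{\deg u}\one\{uv\in E\},\qquad
\phi_{u,a}(v,\xi)=k\,\psi_u(v)\one\{\xi_{\pi_{uv}(a)}=1\}.
\end{align}
For $i=(u_1,\dots,u_d)\in U^d$ and $\bm a\in A^d$, let $\Phi_{i,\bm a}=\frac1d\sum_l\phi_{u_l,a_l}$. This function has mean $1$ and takes values in $[0,C]$. We write $\e_i$ for the average over $U^d$.

\emph{Claim 1.} In the no case, take any choice of $\bm a(i)$ for each $i$ and any partition of $U^d$ into groups $G$. Then the functions $F_G=\e_i[\one_G(i)(\Phi_{i,\bm a(i)}-1)]$ satisfy $\sum_G\|F_G\|^2\leq2/k^2$.

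To prove this, write $\phi_{u,a}-1=(\psi_u-1)+\chi_{u,a}$, and split $F_G=F'_G+F''_G$ accordingly. The two parts are orthogonal, since $\chi_{u,a}$ has mean zero given $v$.

Let $h_l(u)=\pr(i\in G\mid u_l=u)-\pr(i\in G)$. By biregularity, $F'_G(v)$ is the average of $\frac1d\sum_lh_l$ over the neighbors of $v$, and this averaging does not increase the norm. The functions $h_l(u_l)$ are projections of $\one_G$ onto mutually orthogonal subspaces of $L^2(U^d)$. Hence
\begin{align}
\|F'_G\|^2\leq\frac1d\sum_l\|h_l\|^2\leq\frac{\pr(i\in G)}{d},
\end{align}
and the sum over all groups is at most $1/k^2$.

For the second part, we have
\begin{align}
\langle\chi_{u,a},\chi_{u',a'}\rangle=(k-1)\,\e_v\big[\psi_u(v)\psi_{u'}(v)\one\{\pi_{uv}(a)=\pi_{u'v}(a')\}\big]\geq0 .
\end{align}
So $\sum_G\|F''_G\|^2\leq\|\sum_GF''_G\|^2$. Label each $u$ at random by $a_l(i)$, where $(i,l)$ is uniform subject to $u_l=u$. Let $P_v(b)$ be the probability that the label of a uniform neighbor of $v$ projects to $b$. Then
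\begin{align}
\Big\|\sum_GF''_G\Big\|^2=(k-1)\,\e_v\sum_bP_v(b)^2\leq k\,\e_v\max_bP_v(b)\leq k\gamma=\frac1{k^2}.
\end{align}
The last inequality holds because labeling each $v$ by its most likely $b$ satisfies an expected fraction $\e_v\max_bP_v(b)$ of the edges. This proves Claim 1.

\subsection{Placing the patterns in time}
By restarting an MM, the RA can shift its pattern in time. We arrange for different shifts to be nearly independent.

\emph{Claim 2.} In polynomial time, we can find a prime $p$ of polynomial size and a map $z:\mathbb Z_p\to\Omega$ with the following property. For $s\neq s'$ and uniform $j\in\mathbb Z_p$, the pair $(z(j-s),z(j-s'))$ is within $C^{-3}$ of uniform on $\Omega^2$ in total variation.

For an odd prime $p$, divide $\{0,\dots,p-1\}$ into intervals $I_\omega$, $\omega\in\Omega$, whose sizes are within $1$ of $p/|\Omega|$. Set $z(j)=\omega$ when $j^2\bmod p\in I_\omega$. For $(g,h)\neq(0,0)$, the polynomial $g(j-s)^2+h(j-s')^2$ in $j$ has degree one or two over $\mathbb Z_p$. By the evaluation of Gauss sums, its image under a nontrivial additive character has a mean of modulus at most $p^{-1/2}$. The Fourier coefficients of the indicator of an interval have absolute sum at most $2+\ln p$. Hence each pair $(\omega,\omega')$ has probability within $(2+\ln p)^2/\sqrt p+3/p$ of $|\Omega|^{-2}$. A prime of polynomial size therefore suffices.

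We extend $z$ periodically to $\mathbb Z$. In the no case, for any labels $\bm a(i)$ and any integer shifts $s_i$,
\begin{align}\label{eq:flat}
\frac1p\sum_{j=0}^{p-1}\Big(\e_i\Phi_{i,\bm a(i)}(z(j-s_i))-1\Big)^2\leq\frac2{k^2}+o(1).
\end{align}
Indeed, group the indices $i$ by $s_i\bmod p$ and expand the square. Each $F_G$ has mean zero and satisfies $|F_G|\leq C\,\pr(i\in G)$. By Claim 2, the left side is at most $\sum_G\|F_G\|^2+2/C$, and Claim 1 applies.

\subsection{The instance}
Set $n_0=|U|^d$, $H=2kp$, $\zeta=C^{-2}$, $\eta=(CH)^{-2}$ and $M=n_0HC^6$. Let $K=1$, $\lambda=k$ and $\mu=2n_0M^2$. One MM, the \emph{sink}, has a single state with revenue $1/k$.

There is one further MM for each $i\in U^d$. It has a reset state, \emph{clock states} $(\bm a,n)$ for $\bm a\in A^d$ and $0\leq n<HM$, a \emph{hot} state, and an absorbing \emph{dead} state. Its transitions are:
\begin{itemize}
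\item from the reset state to each $(\bm a,0)$ at rate $M$;
\item from $(\bm a,n)$ to $(\bm a,n+1)$ at rate $M$, where $(\bm a,HM)$ means dead;
\item from $(\bm a,n)$ with $n\geq2pM$ to hot at rate $\eta\,\Phi_{i,\bm a}(z(\lfloor n/M\rfloor))/n_0$;
\item from hot to dead at rate $M$.
\end{itemize}
The revenue is $1/\eta$ in the hot state and zero elsewhere. The instance size and $W$ are polynomial in the size of the graph.

Let $\eta w(t)$ be the total rate of entering a hot state at time $t$, so that $0\leq w(t)\leq C$. Drive the clock of each MM by a Poisson process of rate $M$ that runs at all times. Call an interval of length at most $H$ \emph{regular} if, throughout it, each of these processes, counted from the start of the interval, stays within $\zeta M$ of its mean. By Kolmogorov's inequality, a given interval fails to be regular with probability at most $n_0H/(M\zeta^2)=C^{-2}$.

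\subsection{The no case}
Consider any policy, even one that sees all states. Let $J(t)\in\{0,1\}$ be the buffer content. Jobs are admitted with intensity $k(1-J(t))$, so the sink earns at most $\e\int(1-J(t))\,dt$. A hot period pays at most once. It pays only if a job is waiting when it starts or a job arrives before it ends, and the latter has probability at most $k/M$. The expected revenue is therefore at most
\begin{align}\label{eq:no}
\e\int\Big(1-J(t)+w(t)J(t)+\frac{Ck}{M}\Big)dt\leq\e\int\Big(1+(w(t)-1)^++o(1)\Big)dt .
\end{align}

Consider a regular interval $[t_0,t_0+p)$. Each clock ticks fewer than $2pM$ times in it. Hence an MM can contribute to $w(t)$ only if it was in a clock state $(\bm a(i),n_i)$ at time $t_0$ and has not been reset since. Its value of $n/M$ is then within $\zeta$ of $t-\tau_i$, where $\tau_i=t_0-n_i/M$. Choose $\bm a(i)$ and $\tau_i$ arbitrarily for the other MMs. Then
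\begin{align}
w(t)\leq\e_i\Phi_{i,\bm a(i)}\big(z(\lfloor t-\tau_i\rfloor)\big)+C\,\e_i\one\{t-\tau_i\text{ is within }\zeta\text{ of an integer}\}.
\end{align}
The last term has time average $2\zeta C=o(1)$. Write $t=t_0+\tau+j$ with $\tau\in[0,1)$ and $j\in\{0,\dots,p-1\}$. For each fixed $\tau$, the first term has the form considered in \eqref{eq:flat}. By the Cauchy--Schwarz inequality, $(w-1)^+$ has average at most $\sqrt2/k+o(1)$ on the interval. Irregular intervals add at most $C\cdot C^{-2}$ in expectation. Thus \eqref{eq:no} gives $R_1\leq1+2/k$ for large $|V|$.

\subsection{The yes case}
Fix a labeling that satisfies all edges, and let $\bm a(i)=(a_{u_1},\dots,a_{u_d})$. Every $\Phi_{i,\bm a(i)}$ vanishes outside $S=\{(v,\xi):\xi_{b_v}=1\}$, a set of measure $1/k$. Call the cell $[j,j+1)$ \emph{alert} if $z(j)\in S$, and let $w^*(j)=\e_i\Phi_{i,\bm a(i)}(z(j))$. By Claim 2, a fraction $1/k+o(1)$ of the cells in each period are alert, and $w^*$ has average $1+o(1)$.

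The RA works in rounds of length $H$, and measures time from the start of the round.
\begin{enumerate}
\item During $[0,\zeta]$, it repeatedly restarts MM $i$, waits $1/M$ and queries it, until the answer is $(\bm a(i),0)$. Afterwards, it queries all MMs other than the sink every $1/M^2$ time units.
\item In cells that are not alert, it sends every job to the sink at once.
\item In alert cells, it holds any job and submits it to an MM that is found hot.
\end{enumerate}
The budget is met, and the sink earns at least $1-1/k-o(1)$ per unit time.

Each trial in the first step succeeds with probability at least $(1-e^{-1})e^{-1}|A|^{-d}$, and there is time for $\zeta M$ trials. So with probability $1-o(1)$, all MMs are set up and the round is regular. In that case, until the first hot event, $w(t)=w^*(\lfloor t\rfloor)$ for all $t\in[2p,H)$ farther than $3\zeta$ from an integer.

Given the set-up and the clocks, the first hot event has density at least $\eta w(t)(1-\eta CH)$ and is independent of the arrivals. If it occurs at offset $\tau\in(3\zeta,1-3\zeta)$ in an alert cell, a job is waiting with probability at least $1-e^{-k\tau}$. The next query falls in the same cell, and it finds the MM still hot with probability at least $e^{-1/M}$. Since $\int_0^1(1-e^{-k\tau})\,d\tau\geq1-1/k$, the hot revenue per round is at least $(H-2p)(1-1/k-o(1))$. Therefore, for large $|V|$,
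\begin{align}
R_1\geq\Big(1-\frac1k\Big)+\Big(1-\frac1k\Big)^2-o(1)\geq2-\frac3k .
\end{align}
Since $k\geq3/\epsilon$, the theorem follows.

\section{Proof of Lemma \ref{lem:freeze}}\label{app:freeze}
Measure time by a clock that runs only while the buffer is nonempty. On this clock, the requests of the MMs form independent renewal processes, and the job arrivals form an independent Poisson process of rate $\lambda$. Ignore the MMs with $x_i=0$, and let $x=\sum_ix_i$.

Let $T_i$ be the time between requests of MM $i$, and let $T_i^e$ have its equilibrium law, $\pr(T_i^e>t)=\e[(T_i-t)^+]/\e[T_i]$. The rule of MM $i$ begins with one blind request after an independent delay $T^e_i$. The request processes are then stationary, and almost surely no two events coincide. The NBUE property says that $T_i^e$ is stochastically smaller than $T_i$.

Let $D\in\{0,\dots,K-1\}$ be the number of empty buffer places. An arrival maps $D$ to $(D-1)^+$, and a request maps $D$ to $\min(D+1,K-1)$. A request that finds $D=K-1$ takes the last job. It causes a \emph{freeze}, which lasts an independent $\mathrm{Exp}(\lambda)$ amount of real time and leaves $D=K-1$.

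Extend all the processes to the whole line. A run of $K-1$ arrivals with no request forces $D=0$, and such runs occur infinitely often in both directions. Hence $D$ has a stationary version that is determined by the past, and the actual process eventually agrees with it. Let $\pr$ denote its law at a fixed time, and let $\pr^0$ denote its law just before a request. We claim that
\begin{align}\label{eq:palm}
\pr^0(D\geq k)\leq\pr(D\geq k)\qquad\text{for all }k.
\end{align}

Moving a request from just after an arrival to just before it never increases the resulting value of $D$, because
\begin{align}
\big(\min(D+1,K-1)-1\big)^+\leq\min\big((D-1)^++1,\,K-1\big).
\end{align}
Both maps are nondecreasing, so moving finitely many requests further into the past cannot increase $D(0^-)$. The same holds for infinitely many, since in each configuration $D(0^-)$ depends on only finitely many events.

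Let $T_{i,1},T_{i,2},\dots$ be independent copies of $T_i$. Seen from a request of MM $i$, its earlier requests lie at distances $T_{i,1},\,T_{i,1}+T_{i,2},\dots$. Seen from a fixed time, they lie at distances $T_i^e,\,T_i^e+T_{i,2},\dots$. In both views, all other processes are stationary and independent of these. Coupling $T_i^e\leq T_{i,1}$ proves \eqref{eq:palm} for the requests of MM $i$. Averaging with the weights $x_i/x$ proves the claim.

Let $\nu=x\pr^0(D=K-1)$ be the rate of freezes. Equating upward and downward crossing rates gives, for $k=0,\dots,K-1$,
\begin{align}
\lambda\pr(D\geq k+1)+\nu=x\pr^0(D\geq k)\leq\lambda\pr(D\geq k).
\end{align}
Summing over $k$ yields $K\nu\leq\lambda$.

By the ergodic theorem, the number of freezes per unit of clock time converges almost surely to a variable $\hat\nu$ with mean $\nu$. Real time per unit of clock time then converges to $1+\hat\nu/\lambda$. Every blind submission succeeds with at least its nominal conditional probability. Hence, by the strong law, the long-run revenue per unit of clock time is at least $\sum_iv_i$. Penalties are bounded by a constant times the number of arrivals, so Fatou's lemma applies. With Jensen's inequality, it gives
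\begin{align}
R\geq\e\Big[\frac{\sum_iv_i}{1+\hat\nu/\lambda}\Big]\geq\frac{\sum_iv_i}{1+1/K}.
\end{align}
Clock time never exceeds real time, so freezing does not increase the query rate.

\section{Proof of Theorem \ref{thm:two} and Corollary \ref{cor:rates}}\label{app:two}
We show that the right sides of \eqref{eq:dual} and \eqref{eq:dual2} bound the revenue of every policy. We then find NBUE rules whose nominal revenue attains these bounds, up to $\epsilon$ in part (b). Lemma~\ref{lem:freeze} gives the guarantees, and letting $K\to\infty$ gives the two equalities. We drop the index $i$ when discussing one MM.

\subsection{Upper bounds}
Charge $\theta$ per submission and, in part (b), $q$ per query. It suffices to show that the expected net revenue of each MM in $[0,t]$ is at most $Gt$. This is clear if $\theta\geq r$, so let $\theta<r$.

An \emph{ascent} starts whenever the MM is known to be busy. It ends at the next sample, submission or restart of that MM, or at time $t$. If it ends with a free sample, at most one job is submitted to the MM before the next ascent starts. We may thus credit $r-\theta$ to such an ascent and ignore the gap that follows it.

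Condition on all randomness except the path and the sampling times of this MM during an ascent. The policy then has a fixed deadline, at which it ends the ascent unless a Poisson sample comes first. If it submits or queries at the deadline, the expected net credit is at most $G$ times the expected length, by the definition of $G$. If it abandons the ascent at age $s$, the credit is zero in part (b). In part (a), since $p$ is increasing, the credit is
\begin{align}\label{eq:abandon}
(r-\theta)\e[p(Y)\one\{Y<s\}]\leq(r-\theta)\e[p(Y)]\,\pr(Y<s)=\big(v(\infty)-\theta x(\infty)\big)\e[\min(Y,s)].
\end{align}
Summing over the ascents gives the bound $Gt$.

\subsection{Part (a)}
Let $\theta\leq r$. Then $G=\max_\Gamma(v(\Gamma)-\theta x(\Gamma))$, since the value at $\Gamma=\infty$ is nonnegative. The function
\begin{align}
\Psi(\Gamma)=\big(v(\Gamma)-\theta x(\Gamma)-G\big)\,\e[\min(Y,\Gamma)]
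\end{align}
is nonpositive, vanishes at every finite maximizer, and tends to $-c-\theta<0$ as $\Gamma\to0$. Its derivative is
\begin{align}
\Psi'(\Gamma)=e^{-\mu_i\Gamma}\big[\mu_i(c+\theta)(1-p(\Gamma))+(r+c)p'(\Gamma)-G\big].
\end{align}
The bracket is strictly decreasing. Hence the maximizer is unique: it is the root of \eqref{eq:threshold} if there is one, and $\infty$ otherwise. At $\theta=r$, we have $G=0$ and $\Gamma=\infty$.

The functions $v$ and $x$ are continuous on $(0,\infty]$, and $v\to-\infty$ as $\Gamma\to0$. By uniqueness, the optimal request rate is continuous in $\theta\in[0,r]$. At $\theta=r$, requesting at each free sample with any fixed probability is also optimal, and this gives every rate between $x(\infty)$ and $0$. For $\theta>r$, the optimal rate is $0$.

By the intermediate value theorem, there are a price $\theta\geq0$ and optimal rules with $\sum_ix_i\leq\lambda$ and $\theta(\lambda-\sum_ix_i)=0$. These rules satisfy $\sum_iv_i=\lambda\theta+\sum_iG_i(\theta)$. Since $\sum_iv_i\leq\lambda\theta'+\sum_iG_i(\theta')$ for every $\theta'\geq0$, this $\theta$ is a minimizer.

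To see that the rules are NBUE, run two copies of a rule from the ages $u$ and $0$, with the same sampling times and random numbers. The older copy has the earlier deadline, and it has the larger chance of a request at the first sample. If neither copy has made a request by then, the two coincide afterwards. Thus the older copy makes its request no later.

\subsection{Part (b)}
The function $G(\theta,q)$ is the maximum of $v-\theta x-qm$ over two families of rules indexed by $T\in(0,\infty]$. The first queries at age $T$ and requests a job if the MM is free. The second makes a blind request at age $T$. The index $T=\infty$ means that the MM is unused.

Minimize the convex function in \eqref{eq:dual2} over $\theta\geq0$ and $q\geq\epsilon/\mu$. Near the minimizer, the maximizing values of $T$ are bounded away from zero. So the subdifferential of $G$ is the convex hull of the vectors $-(x,m)$ of the maximizing rules. The optimality conditions then give, for each MM, a mixture of maximizing rules such that
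\begin{align}
\sum_ix_i\leq\lambda,\qquad\sum_im_i\leq\mu,\qquad\sum_iv_i\geq\lambda\theta+\mu q+\sum_iG_i(\theta,q)-\epsilon .
\end{align}
Each $v_i=G_i+\theta x_i+qm_i$ is nonnegative. It remains to realize each mixture by an NBUE age rule.

If $G=0$, only $T=\infty$ is a maximizer, because $p$ is strictly increasing and $q>0$. If $G>0$, each family contains at most one maximizer, because $p$ is strictly concave. A single rule is NBUE, since its time between requests is a constant or a geometric multiple of a constant.

Suppose that both a query age $T_1$ and a blind age $T_2$ are maximizers. The first-order conditions are $G=(r-\theta)p'(T_1)=(r+c)p'(T_2)$. Also, $G>0$ requires $(r+c)\beta/\gamma>c+\theta$, that is, $r-\theta>(r+c)\alpha/\gamma$. Therefore
\begin{align}
0<T_2-T_1=\frac1\gamma\ln\frac{r+c}{r-\theta}<\frac1\gamma\ln\frac\gamma\alpha\leq\frac1\beta .
\end{align}
The last step holds because $\frac{y}{1+y}\ln(1+y)$ is increasing and is less than $1$ at $y=2.8$.

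Let the rule flip a coin at age $T_1$. With probability $1-s$ it queries, and with probability $s$ it waits until age $T_2$ and makes a blind request. As $s$ ranges over $[0,1]$, this realizes every mixture. The mean time between requests is
\begin{align}
\ell=\frac{sT_2+(1-s)T_1}{s+(1-s)p(T_1)}\geq\min\Big(T_2,\frac{T_1}{p(T_1)}\Big)\geq\min\Big(T_2,\frac1\beta\Big)\geq T_2-T_1 .
\end{align}
The mean remaining time is $\ell-u$ at an age $u<T_1$, and it is at most $T_2-T_1$ at larger ages. Hence the rule is NBUE.

\subsection{Corollary \ref{cor:rates}}
The first statement follows from part (a). If $\beta_ir_i\leq\alpha_ic_i$, every blind request of a threshold rule has negative expected revenue, so \eqref{eq:abandon} shows that $\Gamma_i=\infty$ is optimal. Hence $G_i(\theta)=(r_i-\theta)^+\bar x_i$, where $\bar x_i=\beta_i\mu_i/(\mu_i+\gamma_i)$. By linear programming duality, \eqref{eq:dual} equals $\max\{\sum_ir_ix_i:0\leq x_i\leq\bar x_i,\ \sum_ix_i\leq\lambda\}$. The smallest $\mu_i$ that allows a given $x_i$ is $\gamma_ix_i/(\beta_i-x_i)$, which gives \eqref{eq:convex}.

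\end{document}
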